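# How much contamination can sparse invariant coordinate selection tolerate?

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse invariant coordinate selection (SICS) estimates independent components from two scatter matrices, and its loadings stay bounded as long as these matrices do not break down. We ask when the loadings stay correct. We work at the population level and for large dimension $p$, with one continuous source that has an exponential moment and $p-1$ normal sources. We construct a single contamination of size $O\{(\ln p/p)^{3/2}\}$ at which symmetrized monotone M-functionals, smooth S-functionals and all their reweightings, whenever defined, are exactly proportional. No procedure based on these matrices can then locate the source, even if its loading vector has only one non-zero entry. For a Laplace source this order is optimal, including the logarithm. For sources with positive excess kurtosis we also obtain the limiting maximum bias curves of two pairs of M-functionals. The pair used in SICS loses the source at an explicit multiple of $p^{-2}$, and a new pair at an explicit multiple of $p^{-3/2}$.

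## 1. Introduction

Invariant coordinate selection (ICS) looks for structure in data by diagonalizing one scatter matrix with respect to another [19]. When both matrices are symmetrized, that is, computed from pairwise differences, ICS solves the independent component problem [15]. Robust matrices give robust versions of this solution [14]. Heinonen and Virta [10] added an $\ell_1$-penalty and called the resulting method SICS. Their Theorem 5 shows that the SICS loadings remain bounded if neither scatter matrix breaks down, and they conclude that SICS inherits the smaller of the two breakdown points.

A bounded loading vector can still point in the wrong direction. ICS reads the direction from the difference between two matrices, and this difference is small when $p$ is large. The purpose of this work is to determine how much contamination ICS tolerates, and how much can be gained from better scatter matrices or from a better use of sparsity.

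The robustness of the individual matrices is well understood. The symmetrized Tyler functional has breakdown point $1-\sqrt{1-1/p}$ [9], and symmetrized S-functionals can reach $1/2$ [17]. Influence functions of symmetrized M-functionals are given in [18], and the maximum bias of M-functionals at elliptical models in [1]. Influence functions of eigenvectors are studied in [5], and the fixed-dimensional asymptotics of two-scatter unmixing matrices in [11]. Closest to our question is the observation that the covariance matrix and the fourth moment matrix are proportional at a two-group normal mixture with mixing proportion $(3-\sqrt3)/6$; see [19] and the extensions in [4]. That is a coincidence for one pair at special models. We are not aware of earlier results on the dimension dependence of the maximum bias of ICS, or of contaminations that defeat a whole class of pairs at once.

Our contributions concern large $p$ and a model with one continuous source having an exponential moment, the other sources being normal. They are the following.

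- A contamination of size $O\{(\ln p/p)^{3/2}\}$ makes all *distance-weighted* scatter matrices (Definition 1) proportional. This class includes S-functionals of high breakdown point. Penalties, prior knowledge of sparsity and additional matrices from the class cannot help.
- For a Laplace source, some pair in the class stays non-proportional up to a constant multiple of this level. The order $(\ln p/p)^{3/2}$ is therefore exact.
- For excess kurtosis $\kappa>0$, the pair of $t_1$ and Huber functionals used in [10] loses the source at contamination $\sim(3+2\sqrt2)q\kappa/(2p^2)$, where $q$ is Huber's quantile level. Replacing Huber's weight by a chi-squared distribution function raises this to $\sim\kappa/\sqrt{32\pi p^3}$. In both cases we find the limiting maximum bias curve.

Section 2 gives the definitions, Section 3 the results and Section 4 a discussion. The proofs are in the appendices. We write $\|\cdot\|$ for the Euclidean norm of a vector and the total variation norm of a measure, and $\|\cdot\|_F$, $\|\cdot\|_2$ for the Frobenius and spectral norms. The symbol $N$ denotes a standard normal variable, independent of everything else.

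## 2. Theoretical background

### 2.1. The model

Let $\zeta$ be a fixed random variable without atoms such that $\mathbb E\zeta=0$, $\mathbb E\zeta^2=1$ and $\mathbb Ee^{c|\zeta|}<\infty$ for some $c>0$. Put $\kappa=\mathbb E\zeta^4-3$. The Laplace, uniform and gamma sources in the simulations of [10] are of this type. Let $P$ be the distribution of
$$x=\Omega z+\mu,\qquad z=(\zeta,z_2,\dots,z_p)^\top,$$
where $\Omega$ is invertible and $z_2,\dots,z_p$ are standard normal, independent of each other and of $\zeta$. Let
$$\mathcal N_\varepsilon(P)=\{(1-\varepsilon)P+\varepsilon Q: Q\text{ is a probability distribution}\}.$$
Given a member of $\mathcal N_\varepsilon(P)$, we draw $x,x'$ independently from it and put $y=(x-x')/\sqrt2$.

### 2.2. Distance-weighted scatter matrices

Scatter matrices are positive definite, affine equivariant functionals. Fix $\rho_0\in(0,1)$ and a function $\rho$ on $[0,\infty)$ such that $\rho(0)=0$, $\rho=1$ on $[1,\infty)$, and $\rho'$ is Lipschitz on $[0,\infty)$ and positive on $(0,1)$. The biweight $\rho(s)=1-(1-s)_+^3$ is an example.

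**Definition 1.** A scatter matrix is *distance-weighted* if it is obtained from functionals of types (a) and (b) by repeatedly applying (c), forming linear combinations and taking limits.

(a) An M-functional solves
$$S=\mathbb E\left[w(y^\top S^{-1}y)\,\frac{yy^\top}{y^\top S^{-1}y};\ y\neq0\right],\tag{1}$$
where $w$ is bounded, continuous, non-decreasing and positive on $(0,\infty)$.

(b) The S-functional minimizes $\det S$ subject to $\mathbb E\rho(y^\top S^{-1}y)\le\rho_0$.

(c) A reweighting of $S$ is $\mathbb E[f(y^\top S^{-1}y)yy^\top]$, where $f$ is any measurable function.

The weights $w$ and $f$ may depend on $p$ and, in an affine invariant way, on the distribution.

The class thus contains the symmetrized Tyler, $t$ and Huber functionals and their $k$-step versions. We use three weights in particular:
$$w_t(s)=\frac{(p+1)s}{1+s},\qquad w_H(s)=\frac{p\min(s,\chi^2_{p,q})}{\mathbb E\min(\chi^2_p,\chi^2_{p,q})},\qquad w_*(s)=2p\Pr(\chi^2_p\le s).$$
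Here $\chi^2_{p,q}$ is the $q$-quantile of $\chi_p^2$, with $q\in(0,1)$ fixed. The corresponding M-functionals are $S_t$, $S_H$ and $S_*$. Up to scale, the robust pair in [10] is $(S_t,S_H)$ with $q=0.9$.

### 2.3. Measuring the robustness of a component

The first ICS loading vector $\beta$ is a leading eigenvector of $S_1^{-1}S_2$. When the leading eigenvalue is simple, it is also the limit of the first SICS loading vector under the conditions of [10, Theorem 4].

**Definition 2.** The *maximum bias* $\vartheta(\varepsilon)$ of a pair $(S_1,S_2)$ is the supremum of
$$\arccos|\mathrm{Corr}_P(\beta^\top x,\zeta)|$$
over all members of $\mathcal N_\varepsilon(P)$ and all leading eigenvectors $\beta$ at these members. It is set to $\pi/2$ if a matrix is undefined at some member. The *masking point* $\varepsilon_{\rm mask}(S_1,S_2)$ is the infimum of those $\varepsilon$ for which, at some member of $\mathcal N_\varepsilon(P)$, the two matrices are proportional or one of them is undefined.

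Neither quantity depends on $\Omega$ or $\mu$. We have $\vartheta(\varepsilon)=\pi/2$ for $\varepsilon>\varepsilon_{\rm mask}$.

Below, $c$ and $C$ are positive constants which may change from line to line. They and the threshold for "large $p$" may depend on the law of $\zeta$ and on $\rho,\rho_0,q$, but not on $Q$ or on the weights in Definition 1(a) and (c).

## 3. Limits of robustness for SICS

### 3.1. One contamination masks the source from all pairs

**Theorem 1.** *For large $p$ and $\varepsilon=C(\ln p/p)^{3/2}$, there is a member of $\mathcal N_\varepsilon(P)$ at which all distance-weighted scatter matrices that are defined are multiples of one and the same matrix. In particular, every distance-weighted pair has $\varepsilon_{\rm mask}\le C(\ln p/p)^{3/2}$.*

The theorem is not a statement about the matrices failing to exist. The S-functional and $S_t,S_H,S_*$ are all defined at this distribution, by Lemmas 2 and 5. So are their reweightings with $sf(s)$ positive and bounded. Since the proportionality is exact, it also rules out every way of processing the matrices.

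**Corollary 1.** *For $p$ and $\varepsilon$ as in Theorem 1, there are $p$ models with first loading vectors proportional to $e_1,\dots,e_p$, and an $\varepsilon$-contamination of each, at which every distance-weighted scatter matrix takes the same value if defined. Any non-zero vector $\beta$ computed from any collection of these matrices satisfies $\mathrm{Corr}^2(\beta^\top x,\zeta)\le1/p$ in at least one of the models.*

The proof, in Appendix A, has two parts. We first add one spherically symmetric cluster of outliers, shifted in the direction of the source. Its radial profile is chosen to cancel the anisotropy of $y$ on all spheres at once, up to a total error $p^{-8}$. Differences within the cluster are automatically isotropic, which makes this a linear problem. We then remove the error exactly with a sequence of distant clusters.

Shifted clusters are a classical hard case for outlier detection [16]. Matching moments through orthogonal polynomials is familiar from lower bounds such as [7].

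### 3.2. The logarithm is needed

**Theorem 2.** *Let $\zeta$ have the standardized Laplace distribution. For large $p$ there is a reweighting $S_2$ of $S_H$ with $\varepsilon_{\rm mask}(S_H,S_2)\ge c(\ln p/p)^{3/2}$. Consequently,*
$$c\Big(\frac{\ln p}{p}\Big)^{3/2}\le\sup\varepsilon_{\rm mask}(S_1,S_2)\le C\Big(\frac{\ln p}{p}\Big)^{3/2},$$
*where the supremum is over all distance-weighted pairs.*

The matrix $S_2$, constructed in Appendix C, gives extra weight to distances about $\sqrt{\ln p}/4$ standard deviations from their mean.

### 3.3. Maximum bias curves

Avoiding proportionality is weaker than estimating the source accurately. The next result, proven in Appendix D, describes the accuracy.

**Theorem 3.** *Let $\kappa>0$, and define*
$$\varepsilon_p=\frac{(3+2\sqrt2)\,q\kappa}{2p^2}\ \text{ for the pair }(S_t,S_H),\qquad \varepsilon_p=\frac{\kappa}{\sqrt{32\pi}\,p^{3/2}}\ \text{ for the pair }(S_t,S_*).$$
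*For either pair and fixed $\eta>0$, $\eta\ne1$,*
$$\lim_{p\to\infty}\vartheta(\eta\varepsilon_p)=\begin{cases}\frac12\arcsin\eta,&\eta<1,\\ \pi/2,&\eta>1.\end{cases}$$
*Moreover, $\varepsilon_{\rm mask}(S_t,S_H)/\varepsilon_p\to1$ for the first of these sequences $\varepsilon_p$.*

For a Laplace source and $q=0.9$, the pair of [10] thus fails at about $7.9/p^2$. A worst contamination is a point mass on the source axis at Mahalanobis radius $\{(\sqrt2-1)p\}^{1/2}$, which is closer to the centre than a typical observation.

The pair $(S_t,S_*)$ has vanishing bias whenever $\varepsilon=o(p^{-3/2})$. By Theorem 1, no distance-weighted pair improves on this by more than a factor of order $(\ln p)^{3/2}$.

## 4. Discussion

Our results do not contradict the boundedness theorem of [10]. They show that the source is lost long before the matrices break down. By Lemma 5, $S_t$ and $S_H$ are still asymptotically unbiased in spectral norm for all $\varepsilon=o(1/p)$.

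The obstacle is the reduction of the data to distance-weighted matrices. In the models of Corollary 1 with non-normal $\zeta$, comparing each marginal distribution with $\mathcal N(0,1)$ identifies the source under a small fixed $\varepsilon$. Robust ICA methods built on other principles are also known [12]. A sparse method that is to tolerate more than $(\ln p/p)^{3/2}$ must therefore use information beyond these matrices.

The results have several restrictions.

- They concern functionals, and we make no finite-sample claims.
- Definition 1 does not cover unsymmetrized or projection-based matrices, or the global minimizer of the minimum covariance determinant problem.
- Matrices that require moments may be undefined at the distribution of Theorem 1.
- The constants in Theorem 3 are asymptotic, and $w_*$ is not optimized. With $q=0.9$, the second $\varepsilon_p$ exceeds the first only for $p$ above roughly 700.
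- For the maximum bias, as opposed to the masking point, we have not closed the logarithmic gap between Theorems 1 and 3.

## Appendix A. Proof of Theorem 1

Throughout the appendices, the subscript $0$ in $\mathbb E_0$ and $\Pr_0$ means that $x,x'\sim P$. The event $\mathcal E$ is that at least one of $x,x'$ comes from $Q$, so $\Pr(\mathcal E)\le2\varepsilon$. Other notation is local to each proof. When $\Omega$ is diagonal and bounded, independence of the coordinates gives
$$\mathrm{Var}_0(y^\top Hy)\le C\|H\|_F^2\quad\text{for symmetric }H.\tag{2}$$

### A.1. Balanced distributions

Call a distribution *balanced* if $\mathbb E[f(\|y\|^2)yy^\top]$ is a multiple of $I_p$ whenever it exists. The first lemma uses the standard convexity argument for M-functionals; see [8].

**Lemma 1.** *At a member of $\mathcal N_\varepsilon(P)$, $\varepsilon<1$, any two solutions of (1) are proportional. If the member is balanced, every solution is a multiple of $I_p$.*

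*Proof.* After a linear transformation, let the solutions be $I_p$ and $e^{-H}$. For $y\neq0$, the function $k(t)=\ln(y^\top e^{tH}y)$ is strictly convex unless $y$ is an eigenvector of $H$. Let $W'=w\circ\exp$, so that $W$ is convex and strictly increasing. Then $\psi=(W\circ k)'$ is non-decreasing, and strictly increasing unless $y$ is an eigenvector.

Equation (1) gives $\mathbb E[\psi(0);y\ne0]=\mathrm{tr}\,H=\mathbb E[\psi(1);y\neq0]$. Hence $y$ is almost surely zero or an eigenvector. Hyperplanes have $\Pr_0$-probability zero, so $H$ is a multiple of $I_p$.

If $S$ is a solution, then $\mathbb E[w(y^\top S^{-1}y);y\ne0]=p$. By continuity, $\mathbb E[w(a\|y\|^2);y\neq0]=p$ for some $a$ between the extreme eigenvalues of $S^{-1}$. Under balance $I_p/a$ is then a solution, and the first claim applies. ∎

**Lemma 2.** *Let $\Omega=\mathrm{diag}(\sigma,1,\dots,1)$, where $\sigma\to1$, and let $\varepsilon p\to0$. For large $p$, the S-functional exists uniquely and is a multiple of $I_p$ at every balanced member of $\mathcal N_\varepsilon(P)$.*

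*Proof.* We maximize $\det A$, where $A=S^{-1}$. Let $s_0=\rho^{-1}(\rho_0)$. We first locate the maximizers in coordinates where $\sigma=1$, without using balance.

Uniformly in $p$ and in non-zero $A\ge0$,
$$\Pr\nolimits_0(y^\top Ay\le\delta\,\mathrm{tr}A)\to0\quad\text{as }\delta\to0.\tag{3}$$
If $A_{11}\ge\mathrm{tr}A/2$, this follows from $y^\top Ay\ge(e_1^\top Ay)^2/A_{11}$ by conditioning on $y_2,\dots,y_p$, because $y_1$ has no atoms. Otherwise condition on $y_1$. By Anderson's inequality [2], shifting a centred normal vector does not increase the probability of a centred ball. The probability in (3) is thus at most $\Pr(\sum a_iN_i^2\le2\delta)\le e(1+1/\delta)^{-1/2}$, for some $a_i\geq0$ with sum one and independent standard normal $N_i$.

By (3), feasible matrices have bounded trace, so a maximizer $A$ exists. Taylor's formula and (2) give, for every $A\geq 0$,
$$|\mathbb E\rho(y^\top Ay)-\rho(\mathrm{tr}A)|\le C\|A\|_F^2+2\varepsilon.\tag{4}$$
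Thus $(1-C/p)s_0I_p/p$ is feasible, and the maximizer has $\det A\ge c(s_0/p)^p$.

Split $A=A_1+A_2$ spectrally, with the $\lfloor\sqrt p\rfloor$ largest eigenvalues in $A_1$. The arithmetic-geometric mean inequality gives $\mathrm{tr}A_2\ge s_0-o(1)$. Since $\|A_2\|_F^2\le C/\sqrt p$, we get $y^\top A_2y\ge s_0-o_p(1)$. Feasibility now forces $y^\top Ay\to s_0$ and $y^\top A_1y\to0$ in probability. By (3), $\|A\|_2\to0$, and $a:=\mathrm{tr}A\to s_0$.

Write $A=a(I_p+B)/p$. The eigenvalues $\lambda_i$ of $B$ have sum zero and $\max|\lambda_i|=o(p)$. By (4), $p\ln(a/s_0)\le C+C\|B\|_F^2/p$. The determinant bound therefore gives
$$\Sigma:=\sum_i\{\lambda_i-\ln(1+\lambda_i)\}\le C+C\|B\|_F^2/p\le C+o(1)\Sigma.$$
Here we used $\lambda^2\le C(1+|\lambda|)\{\lambda-\ln(1+\lambda)\}$. Hence $\Sigma\le C$, and the eigenvalues of $pA$ lie in $[c,C]$.

This remains true in the original coordinates, where we again write $A=a(I_p+B)/p$ with $\mathrm{tr}B=0$. The matrix $T=\mathbb E[\rho'(y^\top Ay)yy^\top]$ has trace of order $p$. The Lagrange condition then gives $T=\tau(I_p+B)^{-1}$ with $\tau\ge c$, so
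$$\mathrm{tr}(BT)=-\tau\sum_i\frac{\lambda_i^2}{1+\lambda_i}\le-c\|B\|_F^2.$$
On the other hand, balance gives $\mathbb E[\rho'(a\|y\|^2/p)\,y^\top By]=0$. Subtracting this and using the Lipschitz property of $\rho'$,
$$|\mathrm{tr}(BT)|\le Cp^{-1}\,\mathbb E[(y^\top By)^2;\|y\|^2\le Cp]\le C(p^{-1}+\varepsilon p)\|B\|_F^2.$$
Thus $B=0$ for large $p$, and $A$ is the largest feasible multiple of $I_p$. ∎

### A.2. A spherical cluster

Let $Y(y)=(py_1^2-\|y\|^2)/(p-1)$. For a finite signed measure $\nu$, let $\check\nu$ be its reflection. Let $\alpha[\nu]$ be the image on $(0,\infty)$ of $Y(y/\|y\|)\nu(dy)$ under $y\mapsto\|y\|$. Then $\|\alpha[\nu]\|\le\|\nu\|$ and $\alpha[\check\nu]=\alpha[\nu]$. Moreover, $\alpha[\nu]=0$ for spherically symmetric $\nu$.

**Lemma 3.** *For large $p$ there are $\sigma=1-O(\sqrt{\ln p/p})$, $\sigma<1$, and a positive measure $Q^+$ of mass at most $C(\ln p/p)^{3/2}$ with the following properties. If $P$ is the law of $(\sigma\zeta,z_2,\dots,z_p)$, then $\nu=P+Q^+$ is invariant under the orthogonal maps fixing $e_1$, and $\|\alpha[\nu*\check\nu]\|\le p^{-8}$.*

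*Proof.* The facts on special functions used below can be found in [3]. We write $(m)_j$ for the rising factorial.

*Step 1: a transform.* Put $m=p/2+2$ and $\Lambda(u)=\sum_j(mu)^j/\{j!(m)_j\}$. For a signed measure $\nu$ with $\int e^{c\|y\|^2}d|\nu|<\infty$ for some $c>0$, define
$$\Pi\nu(v)=e^{-v}\int Y(y)\,\Lambda\Big(\frac{v\|y\|^2}{4m}\Big)\nu(dy),\qquad\Big\|\sum_ja_jv^j\Big\|_*^2=\sum_j|a_j|^2j!(m)_j.$$
For $\omega$ uniform on the unit sphere, the Funk–Hecke formula gives
$$\mathbb E[Y(\omega)e^{s\omega^\top y}]=\frac{s^2}{p(p+2)}Y(y)\Lambda\Big(\frac{s^2\|y\|^2}{4m}\Big).$$
Hence, for a complex random variable $Z$ and an entire function $h$,
$$\int e^{\theta^\top y}d\nu=e^{\|\theta\|^2}h(\|\theta\|^2)\,\mathbb Ee^{Z\theta_1}\quad\Longrightarrow\quad\Pi\nu(v)=h(v)\,\mathbb E\Big[Z^2\Lambda\Big(\frac{Z^2v}{4m}\Big)\Big].\tag{5}$$

We also have
$$\|\alpha[\nu]\|\le\|\Pi\nu\|_*.\tag{6}$$
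Indeed, $e^{-v}\Lambda(vs/m)=\sum_j(-v)^jL_j^{(m-1)}(s)/(m)_j$. The Laguerre polynomials here are orthogonal, with squared norms $(m)_j/j!$, under the law of a gamma variable $\Gamma$ with shape $m$. So if $\|\Pi\nu\|_*<\infty$, the image of $Y\nu$ under $y\mapsto\|y\|^2/4$ has the same moments as a measure with a density $k$ relative to this law, where $\mathbb Ek(\Gamma)^2=\|\Pi\nu\|_*^2$. Both measures have exponential moments, so they coincide. Then $\|\alpha[\nu]\|=\mathbb E\{|k(\Gamma)|/(4\Gamma)\}$, and (6) follows by the Cauchy–Schwarz inequality.

Finally, the product formula for Bessel functions gives $\Lambda(u)=\prod_k(1+u/u_k)$ with $u_k>0$. Comparing coefficients, $\sum u_k^{-1}=1$ and $\sum u_k^{-2}=1/(m+1)$. Since $|(1+u)e^{-u}|\le e^{|u|^2/2}$ for complex $u$,
$$|\Lambda(u)e^{-u}|\le\exp\min\{|u|^2/m,\,2|u|\}.\tag{7}$$
By the Schwarz lemma, $\Lambda(u)e^{-u}=1+O(|u|/\sqrt m)$ for $|u|\le\sqrt m$.

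*Step 2: parameters.* Let $C_0=10^4$. Choose $\delta\le1/(10C_0)$ so that $\mathbb E\exp\{2C_0\delta(|\zeta|+|N|)\}\le5/4$. With large constants $C_1$ and $K$, chosen in this order, put
$$J=\lceil K\ln p\rceil,\quad R_j=C_0\sqrt{j(m+j)},\quad R=R_J,\quad t=C_1R/m,$$
$$\sigma^2=1-t,\quad b^2=\delta^2m/J,\quad\tau=1-b^2/(2m).$$
Let $\xi=\sigma\zeta\,\mathbb I(|\zeta|\le J)$, and let $P_J$ be the law of $(\xi,z_2,\dots,z_p)$. Then $\|P-P_J\|\le Ce^{-cJ}$. In all bounds of this form, $c$ does not depend on $K$.

*Step 3: the clean differences.* By (5) with $Z_0=\xi-\xi'+i\sqrt2N$, where $\xi'$ is an independent copy of $\xi$, the function $F=\Pi(P_J*\check P_J)$ has coefficients
$$F_j=\frac{\mathbb EZ_0^{2j+2}}{4^jj!(m)_j}.$$
In particular, $F_0=-2t+O(e^{-cJ})$ and $|F_1|\le C/m$.

Put $L=J^2+1/2$. We have $|Z_0|^2/4\le J^2+N^2/2$. Replacing $J^2$ by an independent gamma variable with this mean, Jensen's inequality gives $\mathbb E|Z_0|^{2n}\le4^n(L)_n$. Hence $|F_j|\le4L\{(L+1)/m\}^j$. For $C_1$ large it follows that
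$$|F(v)+2t|\le t\qquad(|v|\le R).\tag{8}$$
The same moment bound gives
$$\sum_{j>J}F_j^2j!(m)_j\le16L^2\Big\{\frac{(L+1)_J}{(\sqrt m)_J}\Big\}^2\sum_{j\geq0}\frac{(\sqrt m)_j^2}{j!(m)_j}\le e^{-J}.\tag{9}$$
Here the last sum is bounded, since by Gauss's formula it equals $\Gamma(m)\Gamma(m-2\sqrt m)/\Gamma(m-\sqrt m)^2$.

*Step 4: the cross differences.* Let $\phi_s$ be the density of $\mathcal N(0,sI_p)$. For a real polynomial $r$, let $Q_r$ be the signed measure with density $\{r(\nabla^2)\phi_\tau\}(x-be_1)$, where $\nabla^2$ is the Laplacian. Comparing moment generating functions, $Q_r*\check P_J$ has density
$$r(\nabla^2)\,\mathbb E\,\phi_{1+\tau}(y-Ze_1),\qquad Z=b-\xi+iN.$$
Let $\nu_r$ be the real measure obtained by restricting this expectation to $|N|\le J$. By (5), $\Pi\nu_r=b^2rG$, where, with $u=Z^2v/(4m)$,
$$G(v)=\mathbb E\Big[\frac{Z^2}{b^2}\,\Lambda(u)e^{-u}\exp\Big\{\frac{(Z^2-b^2)v}{4m}\Big\};\ |N|\le J\Big].$$
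On this event $|Z-b|\le2J=o(b)$. Hence $|u|\le\delta^2|v|/J$ and $|Z^2-b^2|\le3b|Z-b|$.

For $|v|\le R$ we have $u=o(\sqrt m)$, and the last exponent has modulus at most $2C_0\delta(|\zeta|+|N|)$. Therefore
$$|G(v)-1|\le1/2\quad(|v|\le R),\qquad G(0)\to1.\tag{10}$$

For $|v|=R_j$ with $j>J$, that exponent has modulus at most $3C_0\delta j\le0.3j$. The minimum in (7) is $O(j/J)$: use its first term for $j\le m$ and its second for $j>m$. Thus
$$|G(v)|\le4e^j\qquad(|v|=R_j,\ j>J).\tag{11}$$

*Step 5: cancellation.* Let $r=\sum_{j\le J}r_jv^j$ be the Taylor polynomial of $-F/(2b^2G)$. By (8), (10) and Cauchy's estimates,
$$r_0=\{1+o(1)\}t/b^2,\qquad|r_j|\le4r_0R^{-j}.$$
The coefficients of $F+2b^2rG$ vanish up to order $J$.

For $j>J$ we have $R_j/R\le j/J$, so $|r(v)|\le4r_0(J+1)(j/J)^J\le4r_0e^j$ on $|v|=R_j$. By (11) and $b^2r_0\to0$, the $j$th coefficient of $b^2rG$ is at most $e^{2j}R_j^{-j}$ in absolute value. Since $\{j!(m)_j\}^{1/2}\le(R_j/C_0)^j$, combining this with (9) yields
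$$\|F+2b^2rG\|_*\le Ce^{-J/2}.\tag{12}$$

*Step 6: positivity.* The ratio $\nabla^{2j}\phi_s/\phi_s$ is a multiple of a Laguerre polynomial in $\|x\|^2/(2s)$. Its norm in $L^2(\phi_s)$ is $(2/s)^j\{j!(p/2)_j\}^{1/2}$. Hence
$$\|r(\nabla^2)\phi_s/\phi_s\|_{L^2(\phi_s)}\le8r_0\qquad(s\ge1/4).\tag{13}$$

Put $\chi=\|x\|^2/\tau-p$. For complex $|h|\le1/4$,
$$|\phi_{\tau(1+h)}(x)/\phi_\tau(x)|\le\exp(p|h|^2+|\chi||h|).$$
Use $\nabla^2\phi_s=2\partial_s\phi_s$ and Cauchy's estimate on the circle $|h|=j/\sqrt{Jp}$. This gives
$$|\nabla^{2j}\phi_\tau/\phi_\tau|\le(4e^5\sqrt{Jp})^j\qquad\text{for }1\le j\le J\text{ and }|\chi|\le4\sqrt{Jp}.$$
By the choice of $C_0$, the constant term $r_0$ dominates the others on this set, so $r(\nabla^2)\phi_\tau\ge0$ there. The complement has $\phi_\tau$-probability at most $2e^{-J}$ [13, Lemma 1]. By (13), the negative part of $Q_r$ has mass at most $Ce^{-J/2}$. Its positive part $Q^+$ has mass at most $8r_0\le C(\ln p/p)^{3/2}$.

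*Step 7: conclusion.* Write $\phi_{1+\tau}=\phi_{1/4}*\phi_{\tau+3/4}$. The $L^1$-norm of $\phi_{\tau+3/4}(\cdot-Ze_1)$ is at most $e^{N^2/3}$. So (13) gives
$$\|Q_r*\check P_J-\nu_r\|\le8r_0\,\mathbb E[e^{N^2/3};|N|>J]\le e^{-J}.$$
For $\nu=P+Q^+$, the measure $\nu*\check\nu$ is therefore within $Ce^{-cJ}$ of
$$P_J*\check P_J+\nu_r+\check\nu_r+Q_r*\check Q_r.$$
The last term is spherically symmetric. The sum of the first three has transform $F+2b^2rG$. By (6) and (12), $\|\alpha[\nu*\check\nu]\|\le Ce^{-cJ}$, which is at most $p^{-8}$ for $K$ large. ∎

### A.3. Distant clusters

Let $v_1,\dots,v_p$ be an orthonormal basis with $v_i^\top e_1=p^{-1/2}$ for all $i$. Then $Y(\sum_ia_iv_i)=\sum_{i\ne j}a_ia_j/(p-1)$, and in particular $Y(v_i)=0$. Call a measure *exchangeable* if it is invariant under the permutations of this basis.

**Lemma 4.** *Let $p\geq3$ and let $\nu$ be a finite positive measure with $\|\alpha[\nu*\check\nu]\|=\eta$. There is an exchangeable positive measure $\nu'$ of mass at most $3p^2\sqrt\eta$ such that*
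$$\|\alpha[(\nu+\nu')*(\check\nu+\check\nu')]\|\le\eta/4.$$

*Proof.* Write $\alpha=\alpha[\nu*\check\nu]$ and assume $\eta>0$. Draw $\varrho$ from $|\alpha|/\eta$, and put $\epsilon=-(d\alpha/d|\alpha|)(\varrho)\in\{\pm1\}$. Independently, draw a fair sign $s$ and a uniform triple $(i,j,k)$ of distinct indices. For $a>0$, let $U$ be the law of $sav_i$ and $W$ the law of $sav_i+d$, where $d=\varrho(v_j+\epsilon v_k)/\sqrt2$. Set
$$\nu'=3p(p-1)\sqrt\eta\,U+\tfrac13\sqrt\eta\,W.$$

We let $a\to\infty$ and examine the new terms. Since $Y(v_i)=0$, dominated convergence shows that $\alpha[\nu*\check U]$ and $\alpha[\nu*\check W]$ tend to zero in norm. Invariance under sign changes of the $v_i$ gives $\alpha[U*\check U]=0$. The term $W*\check W$ has coefficient $\eta/9$.

It remains to consider $W*\check U$, the law of $y=sav_i+d-s'av_{i'}$. There are three cases.

- If $i'\ne i$, then $\|y\|$ does not depend on $s$, because $d\perp v_i$. The average of $Y(y)/\|y\|^2$ over $s$ is $Y(d-s'av_{i'})/\|y\|^2$, which tends to zero.
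- If $i'=i$ and $s'=-s$, then $Y(y/\|y\|)\to0$.
- With probability $1/(2p)$ we have $i'=i$ and $s'=s$. Then $\|y\|=\varrho$ and $Y(y/\|y\|)=\epsilon/(p-1)$.

Thus $\alpha[W*\check U]\to-\alpha/\{2p(p-1)\eta\}$ in norm. This term and its reflection have total coefficient $2p(p-1)\eta$, so they cancel $\alpha$ in the limit. The remaining norm is at most $\eta/9+o(1)$. ∎

### A.4. Proofs of Theorem 1 and Corollary 1

By equivariance we may take $P$ as in Lemma 3. Start from the measure of that lemma, which is exchangeable, and apply Lemma 4 repeatedly. The added masses sum to at most $6p^2p^{-4}$. The measures thus converge in total variation to an exchangeable $\nu\geq P$ with
$$\|\nu-P\|\le C(\ln p/p)^{3/2},\qquad\alpha[\nu*\check\nu]=0.$$
Normalizing $\nu$ gives a member of $\mathcal N_\varepsilon(P)$.

At this member, exchangeability gives $\mathbb E[f(\|y\|^2)yy^\top]=a_1I_p+a_2e_1e_1^\top$. Moreover, $a_2=\mathbb E[f(\|y\|^2)Y(y)]=0$, so the member is balanced. By Lemmas 1 and 2, the functionals (a) and (b) are multiples of $I_p$. Reweighting, linear combinations and limits preserve this property. This proves Theorem 1.

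For the corollary, swap coordinates $1$ and $j$ in both $P$ and its contamination. A multiple of $I_p$ is unchanged by the swap, so all scatter matrices keep their values. In the $j$th model the squared correlation is at most $\beta_j^2/\|\beta\|^2$, because $\sigma\le1$. This is at most $1/p$ for some $j$. ∎

## Appendix B. An expansion of the M-functionals

From now on $\Omega=I_p$ and $\mu=0$. For a weight $w$, put $f(s)=w(s)/s$. Define $(\ell,\gamma)$ by
$$w_t:\ \Big(\frac1p,\,-\frac{\kappa}{2p}\Big),\qquad w_H:\ \Big(\frac1p,\,-\frac{(1-q)\kappa}{2p}\Big),\qquad w_*:\ \Big(\frac1{\sqrt p},\,\frac{\kappa}{\sqrt{8\pi p}}\Big).$$

**Lemma 5.** *Let $\varepsilon p\to0$. For each of the three weights and large $p$, equation (1) has a unique solution $S$ throughout $\mathcal N_\varepsilon(P)$. Put $A=S^{-1}$, $a=\mathrm{tr}A/p$ and $V=pS/\mathrm{tr}S$. Uniformly over $\mathcal N_\varepsilon(P)$:*

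*(i) $\|V-I_p\|_F+\|A-aI_p\|_F=O(\ell+\varepsilon p)$. Further, $a=1+o(1)$ for $w_t$, and $a=1+O(1/p)$ for $w_H$ and $w_*$.*

*(ii) In spectral norm, $V-I_p=\gamma e_1e_1^\top+D+o(\ell+\varepsilon p)$, where $D=\mathbb E[f(y^\top Ay)yy^\top;\mathcal E]$.*

*Proof.* Let $r=K(\ell+\varepsilon p)$, and consider symmetric $V$ with $\mathrm{tr}V=p$ and $\|V-I_p\|_F\le r$. There is a unique multiple $A$ of $V^{-1}$ with $\mathbb Ew(y^\top Ay)=p$, and it depends continuously on $V$. Indeed, this expectation is continuous and strictly increasing in the multiple. It runs from $0$ to at least $(1-\varepsilon^2)w(\infty)>p$. Write $A=a(I_p+B)$, with $\mathrm{tr}B=0$ and $\|B\|_F\le Cr$.

*The scale.* For $w_t$, the equation reads $\mathbb E[(p+1)/(1+y^\top Ay)]=1$. For fixed $a$ its left side tends to $1/a$, so $a\to1$.

The other two weights are $Cp\ell$-Lipschitz. Under $\Pr_0$, the variable $y^\top(I_p+B)y$ can be coupled to within $O(1)$ in $L^1$ of a $\chi_p^2$ variable, by (2). Hence $\mathbb Ew(y^\top Ay)=\mathbb Ew(a\chi_p^2)+O(p\ell)$ for $a\le2$. The function $a\mapsto\mathbb Ew(a\chi^2_p)$ equals $p$ at $a=1$. Its derivative is at least $cp^2\ell$ for $|a-1|\le p^{-1/2}$. Thus $a=1+O(1/p)$.

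*The clean part.* We record two facts for a bounded $C\ell$-Lipschitz function $h$. First, (2) and the Cauchy–Schwarz inequality give, for traceless symmetric $H$,
$$\big|\mathbb E_0[\{h(y^\top Ay)-h(a\|y\|^2)\}\,y^\top Hy]\big|\le C\ell r\|H\|_F.\tag{14}$$
Second, by symmetry, $\mathbb E_0[h(a\|y\|^2)yy^\top]$ is a multiple of $I_p$ plus $\gamma_he_1e_1^\top$, where
$$\gamma_h=\mathbb E_0\Big[(y_1^2-y_2^2)\int_0^{y_1^2+y_2^2}a\,\mathbb Eh'\{a(u+\chi^2_{p-2})\}\,du\Big].\tag{15}$$
Note that $\mathbb E_0(y_1^4-y_2^4)=\kappa/2$.

Apply these facts to $h(s)=f\{\max(s,p/4)\}$. Replacing $f$ by $h$ changes $T_0=\mathbb E_0[f(y^\top Ay)yy^\top]$ by an exponentially small amount. For fixed $u$, the quantity $\ell^{-1}\mathbb Eh'\{a(u+\chi^2_{p-2})\}$ tends to
$$-1\ \text{ for }w_t,\qquad-(1-q)\ \text{ for }w_H,\qquad\sqrt2\,\mathbb E\varphi(N)=(2\pi)^{-1/2}\ \text{ for }w_*.$$
Here $\varphi$ is the standard normal density, and the last limit uses the local limit theorem for $\chi_p^2$. By dominated convergence, $\gamma_h=\gamma+o(\ell)$. Denoting traceless parts by $^\circ$, we obtain $T_0^\circ=\gamma(e_1e_1^\top)^\circ+o(\ell)$ in Frobenius norm.

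*The fixed point.* Let $T=\mathbb E[f(y^\top Ay)yy^\top]=(1-\varepsilon)^2T_0+D$. We have $D\ge0$ and $\mathrm{tr}D\le C\varepsilon p$. Also $\mathrm{tr}(AT)=p$, so $\mathrm{tr}T\sim p$. Therefore the continuous map $\Phi(V)=pT/\mathrm{tr}T$ satisfies
$$\Phi(V)-I_p=\{1+o(1)\}(\gamma e_1e_1^\top+D)^\circ+o(\ell)$$
in Frobenius norm.

For a sufficiently large constant $K$, $\Phi$ maps the ball of radius $r$ into itself. By Brouwer's theorem it has a fixed point. There $T$ is a multiple of $A^{-1}$, and $\mathrm{tr}(AT)=p$ gives $T=A^{-1}$. This is equation (1). Uniqueness follows from Lemma 1 and the uniqueness of the scale. The estimates above give (i) and (ii). ∎

## Appendix C. Proof of Theorem 2

Let $\lambda=\sqrt{\ln p}/4$ and $g(u)=\min\{(u-\lambda)_+,1\}$. Then $\pi_p:=\mathbb Eg(N)=p^{-1/32+o(1)}$. Put $k(u)=2g(u)+g(-u)-3\pi_p$, so that
$$\mathbb Ek(N)=0,\qquad\mathbb Ek'(N)=\mathbb E[Ng(N)]\ge\lambda\pi_p.$$
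Let $f(s)=w_H(s)/s$ and $h(s)=f(s)k\{(s-p)/\sqrt{2p}\}$. Let $S_2$ be the reweighting of $S_H$ by the positive function $f+h$. The function $h$ is bounded and $Cp^{-1/2}$-Lipschitz. It satisfies $h\ge-C\pi_p$ and $s|h(s)|\le Cp$.

Let $\varepsilon\le(\ln p/p)^{3/2}$. Both matrices are defined on $\mathcal N_\varepsilon(P)$. In the notation of Lemma 5 for $S_H$, we have $a=1+O(1/p)$. The quantities $\|A-aI_p\|_F$, $\|A-I_p\|_2$ and $|V_{11}-1|$ are at most $p^{-1/2+o(1)}$.

Suppose that $S_2$ is proportional to $S_H$. Since $S_2-S_H=\mathbb E[h(y^\top Ay)yy^\top]$,
$$\mathbb E\big[h(y^\top Ay)\,(y_1^2-V_{11}\|y\|^2/p)\big]=0.\tag{16}$$

*The clean part of (16).* We have $f'=O(1/p)$ and $f(s)=1+O(p^{-1/2}+|s-p|/p)$. Also, $k'$ is a bounded step function with four jumps. The Berry–Esseen theorem therefore gives
$$a\,\mathbb Eh'\{a(u+\chi^2_{p-2})\}=\frac{\mathbb Ek'(N)}{\sqrt{2p}}+O\Big(\frac{1+u}{p}\Big),\qquad\mathbb E_0\big[h(y^\top Ay)\|y\|^2/p\big]=O(p^{-1/2}).$$
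Apply (14) and (15) with $H=e_1e_1^\top-I_p/p$ and Lipschitz scale $\ell=p^{-1/2}$. As $\kappa=3$, the clean part is at least
$$c\lambda\pi_pp^{-1/2}-p^{-1+o(1)}.\tag{17}$$

*The contaminated part of (16).* Pairs of outliers contribute $O(\varepsilon^2p)$. The term containing $V_{11}$ contributes $O(\varepsilon)$ on $\mathcal E$. What remains is $2\varepsilon(1-\varepsilon)\int I(x)Q(dx)$, where
$$I(x)=\mathbb E[h(y^\top Ay)y_1^2],\qquad y=(x-z)/\sqrt2.$$
We claim that
$$I(x)\ge-C\pi_p\,p/\ln p\quad\text{for all }x.\tag{18}$$
We always have $I(x)\geq-C\pi_p(x_1^2+1)$. This proves (18) when $x_1^2\le10^4p/\ln p$.

Suppose next that $\|x\|^2\ge2p$. The event $h(y^\top Ay)<0$ requires $\|y\|^2\le1.1p$, which has probability $O(1/p)$ by Chebyshev's inequality. So $I(x)\ge-C\pi_p$.

In the remaining case, write $z=\zeta e_1+z_\perp$ and condition on $z_\perp$ with $\|z_\perp\|^2\le2p$. This event has probability tending to one. On it,
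$$y^\top Ay=\tfrac12(x-z_\perp)^\top A(x-z_\perp)-\{1+o(1)\}x_1\zeta+\tfrac12A_{11}\zeta^2.$$
Take $|\zeta|\in[T,T+1]$, where $T=(\ln p)/100$, with the sign that moves $y^\top Ay$ away from $p$. Since $|x_1\zeta|\ge\sqrt{p\ln p}$, we get $|y^\top Ay-p|\ge\sqrt{2p}(\lambda+1)$. Also $y^\top Ay\le Cp$. Hence $h(y^\top Ay)\ge c$ and $y_1^2\ge x_1^2/4$.

For the Laplace law, these values of $\zeta$ have probability at least $cp^{-\sqrt2/100}$, which is of larger order than $\pi_p$. Thus $I(x)\ge0$, and (18) is proven.

Combining (16)–(18),
$$c\lambda\pi_pp^{-1/2}\le C\varepsilon\pi_p\,p/\ln p+p^{-1+o(1)}.$$
The last term is negligible compared with the left side, so $\varepsilon\ge c(\ln p/p)^{3/2}$. The upper bound is Theorem 1. ∎

## Appendix D. Proof of Theorem 3

Let $\varepsilon=\eta\varepsilon_p$. Index the quantities of Lemma 5 by $1$ for $S_t$ and by $2$ for the other matrix. The gap $\bar\gamma=\gamma_2-\gamma_1$ equals $q\kappa/(2p)$ for $S_H$ and is asymptotic to $\kappa/\sqrt{8\pi p}$ for $S_*$. In both cases $\varepsilon p=O(\bar\gamma)$. All matrix remainders below are in spectral norm and uniform in $Q$.

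We first evaluate $D_2-D_1$. Pairs of outliers contribute $O(\varepsilon^2p)$. For a single outlier $x$, put $\theta=\|x\|^2/p$, $\hat x=x/\|x\|$ and $y=(x-z)/\sqrt2$. Uniformly in $x$, the ratio $2\|y\|^2/\{p(1+\theta)\}$ tends to one in $L^1$. Hence
$$\mathbb E\,\frac{yy^\top}{\|y\|^2}=\frac{\theta}{1+\theta}\,\hat x\hat x^\top+o(1).$$
Up to terms vanishing in probability, the bounded factor $f(y^\top Ay)\|y\|^2/p$ behaves as follows.

- For $w_t$, it equals $1$.
- For $w_H$, it equals $\min\{(1+\theta)/2,1\}$.
- For $w_*$, it lies in $[0,2]$, and equals $2$ when $\theta\to\infty$.

For Huber's weight this gives
$$D_2-D_1=-\varepsilon p\int\frac{\theta(1-\theta)_+}{1+\theta}\,\hat x\hat x^\top\,Q(dx)+o(\varepsilon p).$$
The scalar factor in the integral has maximum $3-2\sqrt2$, attained at $\theta=\sqrt2-1$.

For $w_*$, the sum of the absolute eigenvalues of $D_2-D_1$ is at most $\{2+o(1)\}\varepsilon p$. A point mass at $pv$, where $\|v\|=1$, gives $D_2-D_1=2\varepsilon p\,vv^\top+o(\varepsilon p)$.

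By the definition of $\varepsilon_p$ and Lemma 5, in both cases
$$\bar\gamma^{-1}V_1^{-1/2}(V_2-V_1)V_1^{-1/2}=e_1e_1^\top+M+o(1),\tag{19}$$
where the absolute eigenvalues of $M$ sum to at most $\eta$. For any unit vector $v$, a point mass produces $M=-\eta vv^\top$ for $S_H$ and $M=\eta vv^\top$ for $S_*$. The leading eigenvectors of (19) are the vectors $V_1^{1/2}\beta$, and $V_1\to I_p$. It therefore suffices to study their angles with $e_1$.

Let $\eta<1$. We use the two-dimensional argument behind the $\sin2\theta$ theorem of [6]. Compress (19) to a plane containing $e_1$ and a leading eigenvector. To a symmetric $2\times2$ matrix $H$ associate the complex number $H_{11}-H_{22}+2iH_{12}$. Its modulus is the eigenvalue gap, and its argument is twice the angle of the leading eigenvector.

For the compression this number is $1+\omega$, with $|\omega|\le\eta+o(1)$. The angle is thus at most $\frac12\arcsin\eta+o(1)$. The matrices $M=\mp\eta vv^\top$, with $v$ in the span of $e_1$ and $e_2$, give every $\omega$ of modulus $\eta$. The leading eigenvalue of $e_1e_1^\top+M$ is then separated from the others, so the bound is attained in the limit.

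Let $\eta>1$. For $S_*$, take $v=e_2$. The leading eigenvector of (19) then tends to $\pm e_2$, and the angle tends to $\pi/2$.

For $S_H$, take the point mass at $\{(\sqrt2-1)p\}^{1/2}e_1$. By symmetry, $V_1$ and $V_2$ are diagonal, and each has its last $p-1$ diagonal entries equal. They have the same trace, and by (19) we have $(V_2-V_1)_{11}<0$ for large $p$. All leading eigenvectors are therefore orthogonal to $e_1$.

Finally, consider the masking point of $(S_t,S_H)$. For $\eta<1$, (19) shows that $V_1\neq V_2$ throughout $\mathcal N_\varepsilon(P)$. For the point mass just used, $(V_2-V_1)_{11}$ is continuous in $\varepsilon$, because the solutions of (1) are unique and stay in a compact set of positive definite matrices. It is positive for $\eta<1$ and negative for $\eta>1$, when $p$ is large. At an intermediate zero we have $V_1=V_2$. Hence $\varepsilon_{\rm mask}(S_t,S_H)/\varepsilon_p\to1$. ∎
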